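# Online Learning of Quantum States under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a $d$-level quantum state that evolves under a fixed, unknown channel and is probed by adversarial measurements. A channel has about $d^4$ parameters and acts on a space of dimension $d^2$. We show that its orbits are simpler than either count suggests: they can be tracked for $T$ steps with regret $\tilde O(d^{2/3}\sqrt T)$ and with $\tilde O(d^{4/3}/\epsilon^2)$ mistakes. The previous regret bound was $\tilde O(d^6\sqrt T)$, and general linear dynamics on the same space force regret $\Omega(d\sqrt T)$.

For Hamiltonian evolution, measure-and-prepare channels and thermal noise, we obtain the optimal rate $\tilde\Theta(\sqrt{dT})$. The main step is a compression theorem: every orbit of every channel can be stored in $\tilde O(d^{4/3})$ qubits, from which any expectation value at any time can be estimated without bias.

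## 1 Introduction

A state of $n$ qubits is a matrix of size $d=2^n$, yet its measurement statistics can be predicted long before the matrix is known. In the online model of Aaronson, Chen, Hazan, Kale and Nayak [1], a learner proposes a state in each round and is scored on a two-outcome measurement chosen by an adversary. Its regret against the best fixed state is $O(\sqrt{nT})$.

Chen, Hazan, Li, Lu, Wang and Yang [2] extended this model to states that change through measurement, noise or Hamiltonian evolution. Their basic bound grows with the path length of the state, in the sense of Zinkevich [3]. A state that moves by a constant amount per step has path length of order $T$, and the bound is then trivial, even if the motion follows a fixed law. Building on Hall and Willett [4], they therefore also measure path length relative to the best channel in a family. When the family contains all channels on $d$ levels, their price for not knowing the channel is $\tilde O(d^6\sqrt T)$.

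This paper asks what the true price is. Two benchmarks suggest themselves. A net over the $d^4$ parameters of a channel gives $\tilde O(d^2\sqrt T)$. A channel is also a linear system of dimension $d^2$, and no argument that uses only this fact can beat $d\sqrt T$ (Proposition 1). We show that complete positivity allows a polynomial improvement over both.

**Learning unknown dynamics.** Raza, Caro, Eisert and Khatri [5] learn channels of bounded gate complexity online using covering numbers. Bansal, George, Ghosh, Sikora and Zheng [6] obtain regret $O(d\sqrt{T\log d})$ for an arbitrary channel when each test uses the channel once. That problem is linear in the channel, whereas the state $\Phi^t(\rho)$ has degree $t$ in $\Phi$. Work on predicting marginally stable linear systems, such as [7, 8], regresses on past outputs of a fixed observation map. Here the observable changes adversarially and the learner receives one number per round.

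**Contributions.** Table 1 summarizes the results.

- **Arbitrary channels:** We prove regret $\tilde O(d^{2/3}\sqrt T)$ against all orbits of all channels. No spectral gap, locality or bound on the Kraus rank is assumed.
- **Optimal rates:** For standard models of the three sources of change named in [2], we prove that the rate is $\tilde\Theta(\sqrt{dT})$.
- **Local channels:** For a channel on $l$ of the qubits, we replace the term $2^{6l}\sqrt T$ of [2, Corollary 3] by $2^l\sqrt T$, for every path length.
- **Mistake bound:** Any orbit can be predicted with $\tilde O(d^{4/3}/\epsilon^2)$ errors larger than $\epsilon$. The horizon enters only through logarithms.

| Dynamics | Reference | Regret, up to logarithms |
|---|---|---|
| Any channel | [2] | $d^6\sqrt T+\sqrt{T(1+\mathcal P)}$ |
| Any channel | Theorem 1 | $d^{2/3}\sqrt{T(1+\mathcal P)}$ |
| Unitary or measure-and-prepare | Theorem 3 | $\sqrt{dT(1+\mathcal P)}$, optimal at $\mathcal P=0$ |
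| Hamiltonian with thermal noise | Corollary 2 | $\sqrt{\gamma dT(1+\mathcal P)}$ |
| $l$-local channel | Theorem 4 | $2^l\sqrt T+\sqrt{nT(1+\mathcal P)}$ |

*Table 1: Bounds for 1-Lipschitz losses. The path length $\mathcal P$ is defined in (1). The equilibrium state in Corollary 2 has smallest eigenvalue at least $e^{-\gamma}$.*

We do not determine the exact exponent of $d$ for arbitrary channels: it lies between $1/2$ and $2/3$. Like the net-based algorithm of [2], our algorithms are not computationally efficient.

## 2 Preliminaries

In round $t=0,\dots,T-1$ the learner outputs a density matrix $x_t$ on $\mathbb C^d$. The adversary then reveals an effect $0\preceq E_t\preceq I$ and a convex $L$-Lipschitz loss $\ell_t$. Given a family $\mathcal C$ of channels, a *comparator* is a sequence of states $(\varphi_t)$ such that

$$\sum_t\|\varphi_{t+1}-\Phi(\varphi_t)\|_1\le\mathcal P\quad\text{for some }\Phi\in\mathcal C. \tag{1}$$

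For $\mathcal P=0$ the comparators are the *orbits* $\varphi_t=\Phi^t(\rho)$. We write $\mathrm{Reg}_T(\mathcal C,\mathcal P)$ for the minimax value of

$$\sum_t\ell_t(\operatorname{Tr}E_tx_t)-\inf_\varphi\sum_t\ell_t(\operatorname{Tr}E_t\varphi_t).$$

We treat $\mathcal P$ as known. As in [2], multiplicative weights over doubling guesses removes this assumption at a cost of $O(L\sqrt{T\log\log T})$.

Our upper bounds come from storing sequences in quantum states.

**Definition 1.** A class of sequences $A=(A_t)$ of Hermitian matrices is *$(m,v)$-storable* if the following holds. There are a Hilbert space of dimension at most $2^m$ and linear maps $X_t$, sending Hermitian matrices to Hermitian operators on that space, such that every $A$ in the class has a state $\omega$ with

$$\operatorname{Tr}\omega X_t(F)=\operatorname{Tr}FA_t,\qquad \operatorname{Tr}\omega X_t(F)^2\le v\|F\|^2\qquad\text{for all }t,F.$$

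We call $\omega$ a *program* for $A$. The maps $X_t$ do not depend on $A$.

Quantum encodings were used to bound learning complexity in [9, 1]. Programs were related to Rademacher averages in [10].

**Notations.** The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. CP means completely positive, and $\Lambda^\dagger$ is the adjoint of a map $\Lambda$. We assume $n\ge2$, and $\tilde O$ hides a fixed power of $\log(dT)$. A positive operator of trace less than one is completed to a state by a dummy dimension on which all observables vanish.

## 3 Minimizing Dynamic Regret under an Arbitrary Channel

**Theorem 1.** *If $\mathcal C$ contains all channels on $\mathbb C^d$, then $\mathrm{Reg}_T(\mathcal C,\mathcal P)=\tilde O\big(Ld^{2/3}\sqrt{T(1+\mathcal P)}\big)$.*

The learner is Algorithm 1, which runs online mirror descent (OMD) on programs. Its regret is $O(L\sqrt{mvT})$ against any $(m,v)$-storable class of state sequences, so the substance of Theorem 1 is the following.

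**Theorem 2.** *The length-$T$ orbits of all channels on $\mathbb C^d$ form an $(\tilde O(d^{4/3}),\tilde O(1))$-storable class.*

> **Algorithm 1: OMD over programs**
>
> **Input:** maps $X_t$, variance $v$, step size $\eta$.
>
> 1. Let $\mathcal W$ be the compact convex set of programs, with variance $v$, for sequences of density matrices. Restrict the space to the span of their supports.
> 2. Let $w_0$ have maximum entropy in $\mathcal W$.
> 3. In round $t$, predict the state $x_t$ defined by $\operatorname{Tr}Fx_t=\operatorname{Tr}w_tX_t(F)$ for all $F$.
> 4. Set $\nabla_t=\ell_t'(\operatorname{Tr}E_tx_t)E_t$, where $\ell_t'$ is a subderivative, and set $X=X_t(\nabla_t)$.
> 5. Let $y_{t+1}$ be the state proportional to $\exp(\ln w_t-\eta X-\eta^2X^2)$.
> 6. Let $w_{t+1}$ minimize the relative entropy $D(w\|y_{t+1})$ over $\mathcal W$, and go to the next round.

Both theorems are proved in Appendix A. For each power of the channel, call its $K$ largest Kraus operators *heavy* and the rest *light*. The proof has four parts.

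- **Frequent light outcomes.** The part of an orbit that meets many light outcomes has $\tilde O(d^2/K)$ significant Fourier frequencies. It is stored by a reproducing filter, a device from estimation under shift invariance [11].
- **Rare light outcomes.** If we keep everything that the system will emit into its environment, advancing time becomes a known shift. This is the idea of Popescu's dilation [12]. We compress the environment into a few blocks of dimension $K$, as in the renormalization of matrix product states [13]. Shifting then requires unknown maps between blocks, which we drive by a coherent field of $\tilde O(K^2)$ photons. Gates driven by quantized fields are studied in [14], and storage of isometries in [15].
- **Decoding.** The field survives $K$ runs. With $K$ copies of the shifted record, swap operators evaluate the unknown decoder using about $d^2/K$ copies of its Choi state. A related use of several input copies appears in [16]. The choice $K\approx d^{2/3}$ balances the costs.
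- **Exactness.** These constructions are approximate, and a fixed error per round would give linear regret. Averaging over time shifts turns the error into another orbit of smaller norm, to which the argument applies again.

The next statement shows that linearity alone cannot give Theorem 1.

**Proposition 1.** *Against sequences of states that are orbits of trace-preserving linear maps, the minimax regret is $\Omega(L\min\{T,d\sqrt T\})$.*

**Mistake bound under an arbitrary channel.** Algorithm 1 pays only for rounds with nonzero gradient, which gives the following.

**Corollary 1.** *Suppose the true states $\rho_t$ satisfy (1) for some channel, and each round reveals $b_t$ with $|b_t-\operatorname{Tr}E_t\rho_t|\le\epsilon/3$. There is a learner for which $|\operatorname{Tr}E_t(x_t-\rho_t)|>\epsilon$ in at most $\tilde O(d^{4/3}(1+\mathcal P)/\epsilon^2)$ rounds.*

## 4 Minimizing Dynamic Regret under Structured Channels

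**Closed systems and measurements.** A measure-and-prepare channel has the form $\rho\mapsto\sum_i\operatorname{Tr}(M_i\rho)\sigma_i$, for a POVM $(M_i)$ with any number of outcomes and states $\sigma_i$.

**Theorem 3.** *For unitary channels,*
$$\mathrm{Reg}_T(\mathcal C,\mathcal P)=O\big(L\sqrt{dT(1+\mathcal P)\log(dT)}\big).$$
*For measure-and-prepare channels, it is $\tilde O\big(L\sqrt{dT(1+\mathcal P)}\big)$. For both families,*
$$\mathrm{Reg}_T(\mathcal C,0)=\Omega\big(L\min\{T,\sqrt{dT\log d}\}\big).$$

Thus the regret for an unknown Hamiltonian is $\Theta(L\sqrt{dT\log d})$ when $d\log d\le T\le d^{O(1)}$. Prediction becomes possible after about $d\log d$ rounds, although the Hamiltonian has $d^2$ parameters.

**Thermal noise.** For $\gamma\ge1$, let $\mathcal C_\gamma$ contain the channels $\mathcal U\circ e^{\mathcal D}$ with the following properties. The channel $\mathcal U$ is unitary, and $\mathcal D$ is a Lindbladian that commutes with it. Moreover, $\mathcal D$ is self-adjoint for the inner product $\operatorname{Tr}(X^\dagger\sigma^{-1/2}Y\sigma^{-1/2})$, for some state $\sigma\succeq e^{-\gamma}I$.

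This includes Davies dynamics [17] without the Lamb shift, at any damping rate. For a Hamiltonian $\mathsf H$ at inverse temperature $\beta$, one can take $\gamma=\ln d+2\beta\|\mathsf H\|$.

**Corollary 2.** $\mathrm{Reg}_T(\mathcal C_\gamma,\mathcal P)=\tilde O\big(L\sqrt{\gamma dT(1+\mathcal P)}\big)$.

For $\ln d\le\gamma\le n^{O(1)}$, $\mathcal P=0$ and $T\ge d$, this is optimal up to logarithms, since $\mathcal C_\gamma$ contains all unitary channels.

**Local channels.** An $l$-local channel acts on an unknown set of $l$ qubits, which may be entangled with the others. Here we obtain a bound in which the dynamics and the path length are charged separately.

**Theorem 4.** *For $l$-local channels,*
$$\mathrm{Reg}_T(\mathcal C,\mathcal P)=O\Big(L\,2^l\sqrt{lT}\log T+L\sqrt{T(1+\mathcal P)(n+\log T)}\Big).$$

Appendix B proves the results of this section.

## 5 Conclusions

The orbits of quantum channels are polynomially easier to predict than those of general linear systems on the same space. For Hamiltonian, measure-and-prepare and thermal dynamics, they are as easy as the orbits of permutations of $d$ classical states, up to logarithms. Three questions remain.

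- Is the regret $\tilde\Theta(\sqrt{dT})$ for arbitrary channels?
- Can the path length be charged additively in Theorems 1 and 3, as it is in Theorem 4?
- Can a learner running in time polynomial in $d$ and $T$ beat $d\sqrt T$?

## A Proof of the Dynamic Regret Bound for Arbitrary Channels

### A.1 From storage to regret

Sequences are extended by zero. A *delay* replaces $A_t$ by $A_{t-s}$ for some $s\ge0$. A *restriction* sets the sequence to zero outside an interval.

**Lemma 1.** *Suppose the given classes are $(m,v)$-storable.*

1. *A union of $b$ of them is $(m+\log_2b,v)$-storable.*
2. *The absolutely convex hull of one, multiplied by $c$, is $(m+1,c^2v)$-storable.*
3. *If $\|A_t\|_1\le2$ throughout a class, it is $(\lceil v\rceil m,5)$-storable.*
4. *All restrictions of all delays of a class form an $(m+O(\log T),v)$-storable class.*
5. *Sequences glued from $b$ members on consecutive intervals form a $(b(m+O(\log T)),v)$-storable class.*

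*Proof.* For (1), take direct sums. For (2), use $cX_t\oplus(-cX_t)$ and mix programs. For (3), average $X_t$ over $\lceil v\rceil$ independent copies; the squared mean is at most $4\|F\|^2$ and the variance at most $\|F\|^2$. Part (4) follows from (1). For (5), fix the intervals, take the tensor product of the programs, and then apply (1) over the choices of intervals. ∎

**Lemma 2.** *If the orbits of $\mathcal C$ are $(m,v)$-storable, its comparators are $(O((1+\mathcal P)(m+\log T)),4v)$-storable.*

*Proof.* Cut time greedily into at most $1+\mathcal P$ intervals, each with internal path length at most one. On an interval starting at $a$,

$$\varphi_t=\sum_{s=a}^t\Phi^{t-s}(Z_s),\qquad Z_a=\varphi_a,\qquad Z_s=\varphi_s-\Phi(\varphi_{s-1})\ \ (s>a). \tag{2}$$

The trace norms of the $Z_s$ in this interval sum to at most 2. Split each into positive and negative parts, and apply parts (4), (2) and (5) of Lemma 1. ∎

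**Lemma 3.** *For every state sequence $\varphi$ in an $(m,v)$-storable class, Algorithm 1 satisfies*
$$\sum_t\big[\ell_t(\operatorname{Tr}E_tx_t)-\ell_t(\operatorname{Tr}E_t\varphi_t)\big]\le\frac m\eta+2\eta v\sum_t\|\nabla_t\|^2.$$

*Proof.* Compressing $X_t$ in step 1 preserves the means of programs in $\mathcal W$ and does not increase their second moments. Afterwards $\mathcal W$ contains a state of full rank. Relative entropy projections onto $\mathcal W$ therefore have full rank, and first-order optimality gives the Pythagorean inequality. For a program $\omega$ of $\varphi$, this yields $D(\omega\|w_0)\le m$ and $D(\omega\|w_{t+1})\le D(\omega\|y_{t+1})$.

For every real $z$ we have $e^{-z-z^2}\le1-z+z^2$. For $|z|\le1$ this follows from $e^{-z}\le1-z+z^2$. Otherwise the left side is at most one and the right side is at least one. By Golden–Thompson, the normalizer in step 5 is thus at most $1-\eta\operatorname{Tr}w_tX+\eta^2\operatorname{Tr}w_tX^2$. Hence

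$$D(\omega\|w_{t+1})-D(\omega\|w_t)\le\eta\operatorname{Tr}(\omega-w_t)X+\eta^2\operatorname{Tr}(\omega+w_t)X^2\le\eta\operatorname{Tr}\nabla_t(\varphi_t-x_t)+2\eta^2v\|\nabla_t\|^2.$$

Sum over $t$ and use convexity of the losses. ∎

Optimizing $\eta$ gives regret $O(L\sqrt{mvT})$. Theorem 1 therefore follows from Theorem 2, whose proof occupies the rest of this appendix.

### A.2 Two storable classes

Let $\Omega=-\Omega$ be a set of frequencies in $(2\pi/T)\mathbb Z$ modulo $2\pi$, and put $\pi_\Omega(u)=T^{-1}\sum_{\theta\in\Omega}e^{-i\theta u}$. Let $\mathcal S_1(T,s)$ consist of the cyclic convolutions $A=\pi_\Omega*B$ such that $|\Omega|\le s$, $B_u\succeq0$, $\operatorname{Tr}B_u\le1$ and $\|A_u\|_1\le2$ for all $u$.

**Lemma 4.** *The class $\mathcal S_1(T,s)$ is $(O(s\log(dT)),5)$-storable.*

*Proof.* For fixed $\Omega$, use

$$\omega=\frac1T\sum_u|u\rangle\langle u|\otimes B_u,\qquad X_t(F)=T\sum_u\pi_\Omega(t-u)|u\rangle\langle u|\otimes F.$$

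The mean is correct. The second moment is at most $T\sum_u\pi_\Omega(u)^2\|F\|^2=|\Omega|\,\|F\|^2$. Apply Lemma 1(3), and then take the union over at most $(T+1)^s$ sets $\Omega$. ∎

Next fix channels $\mathcal N_t$ from $m_0$ qubits to $K\le d$ registers, each of dimension $D$. Let $\bar{\mathcal N}_t(\pi)$ be the average of the $K$ marginals of $\mathcal N_t(\pi)$. Let $\mathcal S_2$ consist of all sequences $\Lambda(\bar{\mathcal N}_t(\pi))$, where $\pi$ is a state and $\Lambda$ is a CP map into $d\times d$ matrices with

$$\Lambda^\dagger(I)\preceq I,\qquad\operatorname{Tr}\Lambda^\dagger(I)\le d.$$

**Lemma 5.** *The class $\mathcal S_2$ is $\big(m_0+O((d^2/K)\log(dD)),\,3\big)$-storable.*

*Proof.* Let $J=\sum_{a,b}|a\rangle\langle b|\otimes\Lambda(|a\rangle\langle b|)$ and $\chi=J^{\mathsf T}/d$. Then $\chi\succeq0$, $\operatorname{Tr}\chi\le1$, and $d\operatorname{Tr}_2[\chi(I\otimes F^{\mathsf T})]=\Lambda^\dagger(F)$. The program is $\pi\otimes\chi^{\otimes N}$, with $N=\lceil d^2/K\rceil$.

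After applying $\mathcal N_t$ to $\pi$, consider the observable

$$O=\frac1{KN}\sum_{i\le K,\ j\le N}O_{ij},\qquad O_{ij}=d\,S_{ij}\otimes F^{\mathsf T}_j.$$

Here $S_{ij}$ swaps output register $i$ with the first factor of the $j$th copy of $\chi$, and $F_j^{\mathsf T}$ acts on the second factor of that copy. Averaging $O_{ij}$ over this copy leaves $\Lambda^\dagger(F)$ on register $i$, so $O$ has the correct mean.

Let $\|F\|\le1$. The terms $O_{ij}O_{i'j'}$ of $O^2$ are of three kinds.

- If $j\ne j'$, averaging over both copies leaves $\Lambda^\dagger(F)_i\Lambda^\dagger(F)_{i'}$, of norm at most 1.
- If $j=j'$ and $i\ne i'$, use $S_{ij}S_{i'j}=S_{ii'}S_{ij}$. Averaging leaves $d\,S_{ii'}\Lambda^\dagger(F^2)_i$, of norm at most $d$.
- If $(i,j)=(i',j')$, the norm is at most $d^2$.

The second moment is thus at most $1+d/N+d^2/(KN)\le3$, whatever the correlations among the $K$ registers. Take $X_t(F)=(\mathcal N_t^\dagger\otimes\mathrm{id})(O)$. Kadison's inequality gives $X_t(F)^2\preceq(\mathcal N_t^\dagger\otimes\mathrm{id})(O^2)$. ∎

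Both $\mathcal S_1$ and $\mathcal S_2$ are closed under applying one fixed channel to every term of a sequence.

### A.3 A program that survives $K$ runs

Regard a matrix $B:\mathbb C^K\to\mathbb C^{K^2}$ as an operator on $\mathbb C^K\oplus\mathbb C^{K^2}$, and put $U_B=\exp(B-B^\dagger)$.

**Lemma 6.** *Let $0<\delta\le1$. Suppose a fixed circuit makes $c$ controlled calls, to $U_{B_1},\dots,U_{B_c}$, where $\|B_i\|\le2$. There are a channel independent of the $B_i$, and a state $\beta_B$ on $K^2\,\mathrm{poly}(c,1/\delta,\log K)$ qubits, with the following property. For every state $\kappa$, the channel maps $\beta_B\otimes\kappa^{\otimes K}$ to $K$ registers, each within trace norm $\delta$ of the circuit's output on $\kappa$.*

*Proof.* Put $\alpha=16c\sqrt K/\delta$. For each matrix entry introduce a bosonic mode $a_{i,yx}$, in the coherent state of amplitude $\alpha(B_i)_{yx}$. Run the circuit $K$ times with these same modes, replacing $B_i$ in the exponent by

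$$\alpha^{-1}\sum_{x,y}a_{i,yx}\otimes|y\rangle\langle x|.$$

This operation does not depend on $B_i$. A call conserves the photon number plus the indicator of the second summand. Its generator is therefore a direct sum of finite matrices, and all photon-number moments stay finite. This justifies the derivatives below. We purify the inputs and postpone all discarding to the end.

Define the displaced modes $b_{i,yx}=a_{i,yx}-\alpha(B_i)_{yx}$ and their number operator $\hat n=\sum b_{i,yx}^\dagger b_{i,yx}$, which is initially zero. Fix a call and drop the index $i$. Its generator differs from the ideal one by $\alpha^{-1}(\mathsf b-\mathsf b^\dagger)$ times the control projector, where $\mathsf b=\sum_{x,y}b_{yx}\otimes|y\rangle\langle x|$. The commutation relations give

$$\mathsf b\mathsf b^\dagger=K\sum_y|y\rangle\langle y|+\sum_{x,y,y'}b_{y'x}^\dagger b_{yx}\otimes|y\rangle\langle y'|\preceq K+\hat n.$$

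For the inequality, observe that the last sum contains one swap for each excitation, exchanging its $y$ index with the register. Since $\mathsf b^\dagger$ raises $\hat n$ by exactly one, taking adjoints between number sectors also gives $\mathsf b^\dagger\mathsf b\preceq K+\hat n$.

Let $\nu=\langle K+\hat n\rangle^{1/2}$ in the actual state. The ideal generator and the other gates commute with $\hat n$, and $[\hat n,\mathsf b-\mathsf b^\dagger]=-\mathsf b-\mathsf b^\dagger$. During a call, which takes unit time, we thus have $|(\nu^2)'|\le2\nu/\alpha$. Throughout the $Kc$ calls,

$$\nu\le\sqrt K+Kc/\alpha\le2\sqrt K.$$

By Duhamel's formula, the actual and ideal calls differ by at most $4\sqrt K/\alpha$ on the actual state vector. The errors within any one run sum to at most $\delta/4$. Each run starts on a fresh copy of $\kappa$, so its output is within trace norm $\delta/2$ of the ideal output.

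The initial mean photon number is $\alpha^2\sum_i\|B_i\|_2^2\le4cK\alpha^2$. Obtain $\beta_B$ by truncating at $64cK\alpha^2/\delta^2$ photons and normalizing. By Markov's inequality, this costs at most $\delta/2$ in trace norm. There are $cK^3$ modes, so each photon needs $O(\log(cK))$ qubits. ∎

### A.4 Orbits with rare light outcomes

Let $T_0$ denote the horizon in Theorem 2, rounded up to a power of two. Set

$$g=\log_2(2dT_0),\qquad\delta=1/g,\qquad K=\lceil d^{2/3}\rceil,$$

and fix a window length $H\le T_0$.

**Heavy and light operators.** For each $h$, diagonalizing the Choi matrix of $\Phi^h$ gives Hilbert–Schmidt orthogonal Kraus operators $Q_{h,1},\dots,Q_{h,d^2}$, some possibly zero. Order them by decreasing norm. Their squared norms sum to $d$, so

$$\|Q_{h,a}\|_2^2\le d/K\qquad(a>K). \tag{3}$$

Let $\mathcal L_h$ be the CP map with Kraus operators $Q_{h,a}$ for $a>K$. Put $\hat V_h=\sum_a|a\rangle\otimes Q_{h,a}$ and $V_h=P\hat V_h$, where $P$ projects the index register onto its first $K$ coordinates. We identify the range of $P$ with $\mathbb C^K$.

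**Words.** For a word $w=(h_1,\dots,h_r)$ of positive integers, define the contraction

$$V_w=V_{h_r}\cdots V_{h_1}:\mathbb C^d\to\mathcal E_w\otimes\mathbb C^d,\qquad\mathcal E_w=(\mathbb C^K)^{\otimes r},$$

where each factor appends a new index register. The *blocks* of $w$ are the pairs $(h_1+\dots+h_{i-1},\,h_i)$, recording start time and length. Write $(t)$ for the word listing the powers of two in the binary expansion of $t$, in increasing order.

For powers of two $h,h'$, a *split* replaces an entry $h+h'$ by adjacent entries $h,h'$. A *merge* is the reverse move. The concatenation $(t)(u)$ can be turned into $(t+u)$ in $O(g^2)$ moves. First sort it by adjacent transpositions, each a merge followed by a split. Then repeatedly merge the last two entries of a run of equal entries, which keeps the word sorted.

For all $t,u<H$, fix the reversed sequence of moves, leading from $(t+u)$ to $(t)(u)$. Let $\mathcal I(t,u)$ list, with multiplicity, all blocks deleted by these moves and all blocks of the final word. Its length is at most some $q=O(g^2)$. Define

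$$\mathcal L=\frac1{qH^2}\sum_{t,u<H}\ \sum_{(x,h)\in\mathcal I(t,u)}\Phi^{2H-x-h}\,\mathcal L_h\,\Phi^x,\qquad\mathcal G=\Phi^{2H}-\mathcal L. \tag{4}$$

The weights sum to at most one, so both maps are CP.

**Lemma 7.** *There is a class $\mathcal S_2$, independent of $\Phi$, with $m_0=\tilde O(K^2)$ and $\log D=\tilde O(1)$, such that for every $\Phi$ and every state $\tau$, some $A\in\mathcal S_2$ of length $H$ satisfies*
$$\frac1H\sum_{t<H}\|2A_t-\Phi^t(\tau)\|_1\le6q\sqrt{\operatorname{Tr}\mathcal L(\tau)}+2\delta.$$

*Proof.* Let $\xi$ purify $\tau$, and put

$$\lambda(x,h)=\big(\operatorname{Tr}\mathcal L_h\Phi^x(\tau)\big)^{1/2},\qquad e_{t,u}=\sum_{(x,h)\in\mathcal I(t,u)}\lambda(x,h),\qquad e_t^2=\frac1H\sum_{u<H}e_{t,u}^2.$$

Cauchy–Schwarz and (4) give

$$\frac1H\sum_{t<H}e_t\le q\sqrt{\operatorname{Tr}\mathcal L(\tau)}. \tag{5}$$

*Step 1: moves act on the index registers.* Both $\hat V_{h+h'}$ and $\hat V_{h'}\hat V_h$ dilate $\Phi^{h+h'}$. There is therefore an isometry $\Gamma$ between their index spaces with $\Gamma\hat V_{h+h'}=\hat V_{h'}\hat V_h$. Define the contraction $\Delta=(P\otimes P)\Gamma P$ from $\mathbb C^K$ to $\mathbb C^{K^2}$. Then

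$$\Delta V_{h+h'}-V_{h'}V_h=(P\otimes P)\Gamma(P-I)\hat V_{h+h'},$$
$$\Delta^\dagger V_{h'}V_h-V_{h+h'}=P\Gamma^\dagger(P\otimes P-I)\hat V_{h'}\hat V_h.$$

A prefix of total length $x$, applied to $\xi$, leaves a system marginal dominated by $\Phi^x(\tau)$. On such a vector, the first difference has norm at most $\lambda(x,h+h')$. The second has norm at most $\lambda(x,h)+\lambda(x+h,h')$. The remaining factors of the word are contractions.

Perform each split by its $\Delta$ and each merge by its $\Delta^\dagger$. Their product is a contraction $W_{t,u}:\mathcal E_{(t+u)}\to\mathcal E_{(t)}\otimes\mathcal E_{(u)}$. Summing the errors of the moves, and separately the probability lost in each block of the final word, gives

$$\|W_{t,u}V_{(t+u)}\xi-V_{(u)}V_{(t)}\xi\|\le e_{t,u},\qquad\|V_{(u)}V_{(t)}\xi\|^2\ge1-e_{t,u}^2. \tag{6}$$

*Step 2: one record and one decoder serve all times.* Let $\mathcal E=\bigoplus_{s<2H}\mathcal E_{(s)}$. Define contractions from $\mathbb C^d$ to $\mathcal E\otimes\mathbb C^d$ by

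$$Y'\psi=(2H)^{-1/2}\bigoplus_{s<2H}V_{(s)}\psi,\qquad Y\psi=H^{-1/2}\bigoplus_{u<H}V_{(u)}\psi.$$

Let $W_t:\mathcal E\to\mathcal E_{(t)}\otimes\mathcal E$ act as $W_{t,u}$ on the summand $s=t+u$ for $0\le u<H$, and as zero elsewhere. It is a contraction. For $\zeta=V_{(t)}\xi$, (6) gives

$$\|\sqrt2\,W_tY'\xi-Y\zeta\|\le e_t,\qquad\|\zeta-Y^\dagger Y\zeta\|^2\le\|\zeta\|^2-\|Y\zeta\|^2\le e_t^2.$$

Hence $\sqrt2\,Y^\dagger W_tY'\xi$ is within $2e_t$ of $\zeta$. These vectors have norms at most $\sqrt2$ and 1, so their system marginals differ by at most $2(1+\sqrt2)e_t$ in trace norm. The marginal of $\zeta$ is dominated by $\Phi^t(\tau)$, with trace deficit at most $\min\{1,e_t^2\}\le e_t$. Define

$$\kappa=Y'\tau Y'^\dagger,\qquad\kappa_t=\operatorname{Tr}_{\mathcal E_{(t)}}W_t\kappa W_t^\dagger,\qquad\Lambda(X)=Y^\dagger XY.$$

We have shown that

$$\|2\Lambda(\kappa_t)-\Phi^t(\tau)\|_1\le6e_t. \tag{7}$$

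The operator $\Lambda^\dagger(I)=YY^\dagger$ is a contraction of rank at most $d$, so $\Lambda$ is an admissible decoder for $\mathcal S_2$.

*Step 3: produce $K$ copies of $\kappa_t$.* Write a singular value decomposition $\Delta=\sum_i\sin\vartheta_i|y_i\rangle\langle x_i|$ with $0\le\vartheta_i\le\pi/2$, and let $B=\sum_i\vartheta_i|y_i\rangle\langle x_i|$. The off-diagonal blocks of $U_B$ are $\Delta$ and $-\Delta^\dagger$.

We implement $W_t$ coherently in the label $s$. For each move number and each pair $(h,h')$, make one call to the corresponding $U_B$, controlled on whether the sequence of moves for $(t,s-t)$ requires it. Fixed gates route the registers and correct the sign of each merge. Set a fresh failure flag if $s-t$ is out of range, if the input is the dummy state, or if a call ends in the wrong summand. All control bits are functions of $s$ and are uncomputed. The branch without flags is then exactly $W_t$.

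Finally, discard $\mathcal E_{(t)}$ and send all flagged branches to a dummy state on which $\Lambda$ vanishes. This circuit has $O(qg^2)$ calls and depends on $\Phi$ only through them. The list of matrices $B$ does not depend on $t$.

Apply Lemma 6 to get $\mathcal N_t$, and take $\pi=\beta_B\otimes\kappa^{\otimes K}$. Since $\kappa$ has $O(g^2)$ qubits, $m_0$ and $D$ are as claimed. The sequence $A_t=\Lambda(\bar{\mathcal N}_t(\pi))$ is within $\delta$ of $\Lambda(\kappa_t)$ at every time. Now use (5) and (7). ∎

### A.5 Orbits with frequent light outcomes

Put $k=4g$ and $R=\lceil36q^2k/\delta^2\rceil$. Let $T$ now range over the powers of two with $12R\le T\le T_0$. Set $H=\lfloor T/(6R)\rfloor$, so that $T/H\le12R$.

Starting from $\rho$, perform $R$ *trials*. In each trial, apply $\Phi$ a number of times chosen independently and uniformly from $\{0,\dots,H-1\}$. Then apply the instrument $(\mathcal G,\mathcal L)$ of (4), which takes $2H$ steps. Call the outcome $\mathcal L$ light.

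Stop just before the instrument of trial $j$. Let $\tau_u$ be the subnormalized state on the event that $u$ steps have elapsed and fewer than $k$ outcomes were light. Let $B_u$ be the corresponding state with at least $k$ light outcomes. Both vanish unless $u+H\le T/2$, and

$$\Phi^{T/2}(\rho)=\sum_u\Phi^{T/2-u}(\tau_u+B_u),\qquad\operatorname{Tr}B_u\le1/H. \tag{8}$$

Summing $\sum_u\operatorname{Tr}\mathcal L(\tau_u)$ over $j\le R$ counts, in expectation, the light outcomes up to the $k$th. We can therefore choose $j$ so that

$$\sum_u\operatorname{Tr}\mathcal L(\tau_u)\le k/R. \tag{9}$$

**Lemma 8.** *For every $j\le R$, there is a symmetric set $\Omega$ of $\tilde O(d^2/K)$ frequencies such that $\|B_u-(\pi_\Omega*B)_u\|_1\le\delta/T$ for all $u$.*

*Proof.* Let $r=1+1/T$ and $\sigma=\sum_{t\ge0}r^{-t}\Phi^t(I)$. Then

$$\sigma\succeq I,\qquad\operatorname{Tr}\sigma=d(T+1),\qquad\Phi(\sigma)\preceq r\sigma.$$

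Give matrices the Hilbert norm $\|X\|_\sigma=\|X\sigma^{-1/2}\|_2$. It satisfies $\|\rho\|_\sigma\le1$ and $\|X\|_1\le\sqrt{d(T+1)}\,\|X\|_\sigma$. Write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the associated norms of linear maps.

Suppose $\mathcal M$ has Kraus operators $Q_a$ and $\Phi^h-\mathcal M$ is CP. In the coordinate $Y=X\sigma^{-1/2}$, the map $\mathcal M$ becomes $Y\mapsto\sum_aQ_aYQ_a'^\dagger$, where $Q'_a=\sigma^{-1/2}Q_a\sigma^{1/2}$. We have $\sum_aQ_a^\dagger Q_a\preceq I$ and $\sum_aQ'_aQ_a'^\dagger\preceq r^hI$. Cauchy–Schwarz gives

$$\Big|\sum_a\langle ZQ'_a,Q_aY\rangle\Big|\le r^{h/2}\|Z\|_2\|Y\|_2,$$

so $\|\mathcal M\|_{\rm op}\le r^{h/2}$. For $\mathcal M=\mathcal L_h$, orthogonality and (3) also give

$$\|\mathcal L_h\|_{\rm HS}^2=\sum_{a>K}\|Q_{h,a}\|_2^2\,\|Q'_{h,a}\|_2^2\le r^hd^2/K.$$

By (4) and the triangle inequality, $\|\mathcal L\Phi^u\|_{\rm HS}^2\le r^{3H}d^2/K\le2d^2/K$ for $u<H$.

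Put $\Sigma_\theta=H^{-1}\sum_{u<H}e^{i\theta u}\Phi^u$. Parseval's identity over the $T$ frequencies gives

$$\sum_\theta\|\mathcal L\Sigma_\theta\|_{\rm HS}^2\le\frac{2Td^2}{HK}.$$

Let $\Omega$ consist of the frequencies with $\|\mathcal L\Sigma_\theta\|_{\rm op}>1/(2R)$, together with their negatives. Then $|\Omega|=O(R^3d^2/K)$.

Up to a phase, $\hat B(\theta)=\sum_ue^{i\theta u}B_u$ equals

$$\sum\Sigma_\theta(\mathcal M_{j-1}\Sigma_\theta)\cdots(\mathcal M_1\Sigma_\theta)(\rho),$$

where the sum is over choices $\mathcal M_i\in\{\mathcal G,\mathcal L\}$ with at least $k$ equal to $\mathcal L$. The factors not containing $\mathcal L$ have norms whose product is at most $r^{3RH/2}\le2$. For $\theta\notin\Omega$, it follows that

$$\|\hat B(\theta)\|_1\le2\sqrt{d(T+1)}\sum_{a\ge k}R^a(2R)^{-a}=4\cdot2^{-k}\sqrt{d(T+1)}\le\delta/T.$$

Fourier inversion completes the proof. ∎

### A.6 Proof of Theorem 2

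Take the constant state sequences and, for every $T$ in Section A.5, the classes $\mathcal S_1$ and $\mathcal S_2$ with the parameters of Lemmas 8 and 7. Let $\mathcal B$ be the absolutely convex hull of all their delays and restrictions, truncated at $T_0$. Lemmas 1, 4 and 5 show that $\mathcal B$ is $(m,5)$-storable with

$$m=\tilde O(K^2+d^2/K)=\tilde O(d^{4/3}).$$

The set $\mathcal B$ is closed under delays, restrictions and termwise application of a fixed channel. We construct numbers $c(T)$ such that every orbit of length $T$ lies in $c(T)\mathcal B$. For $T<12R$, take $c(T)=T$, treating each time separately.

For a larger $T$, fix $\Phi$ and $\rho$, and take the decomposition (8)–(9). Put $p_u=\operatorname{Tr}\tau_u$, so that $\sum_up_u\le1$. When $p_u>0$, let $A^{(u)}$ be the sequence that Lemma 7 assigns to $\tau_u/p_u$. Define

$$A_s=H(\pi_\Omega*B)_s+2\sum_up_uA^{(u)}_{s-u}\qquad(0\le s<T/2),$$

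and set $A_s=0$ otherwise. By (8) and Lemma 8, the first term is a restriction of a member of $\mathcal S_1$. Hence $A\in3\mathcal B$.

Consider the Hermitian error

$$Z=\Phi^{T/2}(\rho)-\frac1H\sum_{s<T/2}\Phi^{T/2-s}(A_s).$$

Channels contract the trace norm, so (8) and Lemmas 7 and 8 give

$$\|Z\|_1\le\delta+2\delta+6q\sum_u\sqrt{p_u\operatorname{Tr}\mathcal L(\tau_u)}\le3\delta+6q\sqrt{k/R}\le4\delta.$$

Apply $\Phi^{t-T/2}$ to the definition of $Z$ and substitute $a=t-s$. For $T/2\le t<T$, this gives the exact identity

$$\Phi^t(\rho)=\frac1H\sum_{a=0}^{T-1}\Phi^a(A_{t-a})+\Phi^{t-T/2}(Z).$$

For each fixed $a$, the sequence $t\mapsto\Phi^a(A_{t-a})$, restricted to $[T/2,T)$, lies in $3\mathcal B$. Splitting $Z$ into positive and negative parts shows that the last term lies in $4\delta\,c(T/2)\mathcal B$. The first half of the orbit lies in $c(T/2)\mathcal B$. We may therefore take

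$$c(T)=(1+4\delta)\,c(T/2)+36R.$$

There are at most $g=1/\delta$ doublings, so $c(T_0)=O(gR)=\tilde O(1)$. Lemma 1(2) finishes the proof. ∎

## B Proof of the Dynamic Regret Bounds for Structured Channels

### B.1 Proof of Theorem 3

*Unitary channels.* Round the eigenphases of the unitary to multiples of $2\pi/(8T)$. This moves it by at most $\pi/(8T)$ in operator norm, and so increases the path length in (1) by less than one.

Fix the rounded phases, and write $U=\sum_{j\le d}e^{i\theta_j}P_j$ with rank-one orthogonal projectors $P_j$. Put

$$V=\sum_j|j\rangle\otimes P_j,\qquad\langle a_t|=\sum_je^{i\theta_jt}\langle j|,\qquad X_t(F)=|a_t\rangle\langle a_t|\otimes F.$$

The maps $X_t$ depend only on the phases. We have $(\langle a_t|\otimes I)V=U^t$ and $X_t(F)^2=d\,X_t(F^2)$. Thus $V\rho V^\dagger$ is a program for the orbit, with variance $d$.

Apply Lemma 1(3), and take the union over the $(8T)^d$ choices of phases. The resulting class is $(O(d\log(dT)),5)$-storable. Lemmas 2 and 3 give the bound.

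*Measure-and-prepare channels.* Every power of such a channel has the same form, so its Choi matrix is $\sum_iM_i^{\mathsf T}\otimes\sigma_i\preceq I$. All its orthogonal Kraus operators therefore have squared norm at most one.

Repeat Section A.5 with $K=d$, $\mathcal L=\Phi^{2H}$ and $\mathcal G=0$. The bound (3) now holds for every Kraus operator, so Lemma 8 gives $\tilde O(d)$ frequencies. With $j=k+1$, every $\tau_u$ vanishes. Section A.6 then uses only $\mathcal S_1$, and gives $m=\tilde O(d)$.

*Lower bound.* Let $J=d/4$. Give round $t$ the label $(i,a)=(t\bmod J,\ \lfloor t/J\rfloor\bmod n)$. Let $E_t$ test whether qubit $a$ equals 1, and let $\ell_t(z)=L|z-b_t|$ for independent uniform bits $b_t$. Every learner has expected loss $LT/2$.

Let $y_{i,a}$ be the sum of $2b_t-1$ over the rounds with label $(i,a)$. Identify basis states with vectors in $\{\pm1\}^n$. A comparator cycling through distinct basis states $z_0,\dots,z_{J-1}$ has loss

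$$\frac L2\Big(T-\sum_i\langle y_i,z_i\rangle\Big).$$

It is an orbit of a permutation unitary. It is also an orbit of the channel that measures in the computational basis and then permutes.

Choose the $z_i$ in order, maximizing $\langle y_i,z_i\rangle$ among vectors other than $\pm z_0,\dots,\pm z_{i-1}$. The available set is symmetric, so the maximum is nonnegative. It also contains at least half of the cube. With ties broken randomly, the sign vector of $y_i$ is uniform and independent of the magnitudes $|y_{i,a}|$ and of earlier choices. Hence $\mathbb E\langle y_i,z_i\rangle\ge\frac12\mathbb E\|y_i\|_1$.

The $Jn$ labels occur equally often, up to one. Khintchine's inequality gives $\sum_i\mathbb E\|y_i\|_1=\Omega(\min\{T,\sqrt{JnT}\})$. ∎

### B.2 Proof of Corollary 2

The norm of the given inner product satisfies

$$\|X\|_1\le\|\sigma^{-1/4}X\sigma^{-1/4}\|_2\le e^{\gamma/2}\|X\|_1.$$

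The generator $\mathcal D$ is self-adjoint and its semigroup is bounded, so its spectrum is nonpositive. Thus $f(z)=e^{z\mathcal D}(\rho)$ has trace norm at most $e^{\gamma/2}$ when $\operatorname{Re}z\ge0$, and trace norm one on the positive real axis.

The three-lines theorem, in the variable $\ln z$, gives $\|f(z)\|_1\le e^{\gamma|\arg z|/\pi}$. Cauchy's estimate on the disc of radius $t/(2\gamma)$ about $t>0$ then gives $\|f'(t)\|_1\le3\gamma/t$.

The orbit equals $\mathcal U^t(f(t))$, so its path length relative to $\mathcal U$ is at most $2+3\gamma\ln T$. By Section B.1 and Lemma 2, these orbits are $(\tilde O(\gamma d),O(1))$-storable. Apply Lemma 2 once more, and then Lemma 3. ∎

### B.3 Proof of Theorem 4

We use port-based teleportation as a programmable processor, following [18]. The result we need is from [19]. In dimension $D$, there is a resource state on $2N$ registers, $N$ of which are the receiver's ports, with the following property. A measurement on the input and the sender's registers succeeds with probability $N/(N+D^2-1)$, independently of the input. On success it names a port that holds the input exactly, including any entanglement with other systems.

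If a channel has been applied to every port in advance, success therefore applies that channel to the input.

Let $b=\lceil\log_2T\rceil$, $D=2^l$ and $N=4^lb$. For each $j<b$, store one resource with the local part of $\Phi^{2^j}$ applied to its ports. Also store the positions of the $l$ qubits. This takes $O(4^llb^2+n)$ qubits. By binary expansion, any $\Phi^h$ with $h<T$ can now be applied exactly, with a known success probability $p_h\ge(1+1/b)^{-b}\ge1/e$.

For each interval in (2), store its endpoints and the subnormalized state

$$\frac12\sum_s\sum_\pm|s,\pm\rangle\langle s,\pm|\otimes Z_s^\pm,$$

where $Z_s^\pm$ are the positive and negative parts of $Z_s$. This takes $O((1+\mathcal P)(n+\log T))$ qubits in total.

To estimate $\operatorname{Tr}F\varphi_t$, measure $(s,\pm)$ in the register of the interval containing $t$. If $s\le t$, attempt to apply $\Phi^{t-s}$. On success, measure $F$ and multiply the outcome by $\pm2/p_{t-s}$. In every other case output zero.

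By (2), the estimate is unbiased. Its expectation operator $X_t(F)$ is linear in $F$ and has norm at most $2e\|F\|$. Lemma 3 gives the bound. ∎

## C Other Proofs

### C.1 Proof of Proposition 1

Use one fixed rank-one effect and the random losses of Section B.1. For each residue modulo $d^2$, choose a state whose acceptance probability is the majority bit in that residue class. By Khintchine's inequality, this periodic sequence has expected loss at most $LT/2-\Omega(L\min\{T,d\sqrt T\})$.

Fix a basis of the Hermitian matrices consisting of $d^2$ states. Mix the $i$th chosen state with the $i$th basis state, giving the latter weight $s$. The determinant of the resulting family is a polynomial in $s$ that is nonzero at $s=1$. The family is therefore a basis for arbitrarily small $s>0$. Its cyclic shift extends to a trace-preserving linear map, and the perturbation changes the loss by at most $sLT$. ∎

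### C.2 Proof of Corollary 1

Run Algorithm 1 with loss $|z-b_t|$ when $|\operatorname{Tr}E_tx_t-b_t|>2\epsilon/3$, and with zero loss otherwise. Let $M$ be the number of rounds of the first kind. They include every mistake, and each contributes at least $\epsilon/3$ to the regret against $(\rho_t)$. Lemma 3 gives

$$M\epsilon/3\le m/\eta+2\eta vM.$$

Taking $\eta=\epsilon/(12v)$ yields $M\le72mv/\epsilon^2$. By Theorem 2 and Lemma 2, $mv=\tilde O(d^{4/3}(1+\mathcal P))$. ∎
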